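\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Normal}{\mathcal N}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\Bet}{Beta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On approximating spectral measures of beta ensembles with deterministic eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral measure of a classical beta ensemble has random eigenvalues and independent Dirichlet weights, but only the weights contribute to its central limit theorem. For fixed $\beta>0$, we ask for which $k$ the $n$ eigenvalues can be replaced by deterministic points with a negligible change, in total variation, of the joint law of the first $k$ moments. For Gaussian ensembles, and for Wishart ensembles with limiting ratio in $(0,1)$, this is possible if $k=o(n^{1/3})$ and impossible if $k/n^{1/3}\to\infty$. For MANOVA ensembles with fixed parameters the threshold is $n^{2/3}$: if $k/n^{2/3}\to t$, the least distance over all spectra in $[0,1]$ tends to $\erf\sqrt{t^3/192}$, for every $\beta$. The Chebyshev nodes are asymptotically optimal. For these nodes we show that the first $c_\beta n/\log n$ canonical moments are close in total variation to independent beta variables.
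\end{abstract}

\section{Introduction}

The Gaussian, Wishart and MANOVA beta ensembles are the eigenvalue distributions of random Jacobi matrices
\[
J_n=\begin{pmatrix}a_1&b_1\\ b_1&a_2&\ddots\\ &\ddots&\ddots&b_{n-1}\\ &&b_{n-1}&a_n\end{pmatrix}
\]
built from independent random variables \cite{DE,KN}. The spectral measure $\mu_n$ of $J_n$ is the probability measure with moments $\langle\mu_n,x^j\rangle=J_n^j(1,1)$. Throughout, $\beta>0$ is fixed, and
\[
\kappa=\beta/2,\qquad N=n\beta/2 .
\]
In the three models $\mu_n=\sum_iw_i\delta_{\lambda_i}$, where $(w_i)$ is a Dirichlet$(\kappa,\dots,\kappa)$ vector independent of the eigenvalues $(\lambda_i)$.

Dette and Nagel \cite{DN} obtained a central limit theorem for finitely many moments of $\mu_n$. Trinh \cite{Tr} gave a common proof for the three ensembles, extended it beyond polynomials, and put it in the form
\[
\sqrt N\big(\langle\mu_n,f\rangle-\E\langle\mu_n,f\rangle\big)\dto\Normal(0,\Var_{\mu_\infty}[f]),
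\]
where $\mu_\infty$ is the limit of $L_n=n^{-1}\sum_i\delta_{\lambda_i}$. The variance is found in \cite{Tr} from the identity
\[
\Var\langle\mu_n,f\rangle=\frac N{N+1}\Var\langle L_n,f\rangle+\frac1{N+1}\Big(\E\langle L_n,f^2\rangle-(\E\langle L_n,f\rangle)^2\Big),
\]
whose first term is negligible. So the fluctuation comes from the weights, and deterministic eigenvalues would give the same limit; see also \cite{Na}.

We determine how far this conclusion can be strengthened, by letting the number of moments grow and measuring the error in total variation. For a deterministic $\Lambda=(\lambda_1,\dots,\lambda_n)$, let $\mu_\Lambda=\sum_iw_i\delta_{\lambda_i}$, with the same Dirichlet weights. Let $P^k$ and $P^k_\Lambda$ be the laws of the first $k$ moments of $\mu_n$ and of $\mu_\Lambda$. Put
\[
\Delta_n(k)=\inf_\Lambda\TV(P^k,P^k_\Lambda),\qquad \TV(P,Q)=\sup_A|P(A)-Q(A)|.
\]
The infimum is over $\R^n$ in the Gaussian and Wishart cases, and over $[0,1]^n$ in the MANOVA case. Clearly $\Delta_n(k)$ is nondecreasing in $k$.

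The first $k$ moments carry the same information as the first $k$ terms of $a_1,b_1,a_2,b_2,\dots$. For $\beta=1,2,4$, the question is therefore how long the Lanczos algorithm, run on a well chosen fixed matrix from a uniformly random vector, can imitate the tridiagonal model. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\beta>0$, and let $k=k(n)$ and $n\to\infty$.
\begin{itemize}
\item[\rm(i)] For Gaussian beta ensembles, and for Wishart beta ensembles with $n/m\to\gamma\in(0,1)$,
\[
\Delta_n(k)\to0\ \text{ if }\ k/n^{1/3}\to0,\qquad \Delta_n(k)\to1\ \text{ if }\ k/n^{1/3}\to\infty .
\]
\item[\rm(ii)] For MANOVA beta ensembles with fixed parameters $a,b>-1$, if $k/n^{2/3}\to t\in[0,\infty]$, then
\[
\Delta_n(k)\to\erf\sqrt{t^3/192}.
\]
The same limit is attained by the Chebyshev nodes $\Lambda^\circ=\big(\cos^2\frac{(2i-1)\pi}{4n}\big)_{i=1}^n$.
\end{itemize}
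\end{theorem}

Here $\erf x=2\pi^{-1/2}\int_0^xe^{-s^2}ds$. The upper bound in (ii) comes from a description of $P^k_{\Lambda^\circ}$ that remains valid far beyond $n^{2/3}$. It is stated in terms of the canonical moments $p_1,p_2,\dots$ of a measure on $[0,1]$. Recall that $p_j$ is the relative position of the $j$th moment in the interval allowed by the lower moments. The vector $(p_1,\dots,p_k)\in(0,1)^k$ is a smooth system of coordinates on the interior of the moment space \cite{DS}.

\begin{theorem}\label{thm:cheb}
Let $Q^k$ be the law on the $k$th moment space of $[0,1]$ under which the $p_j$ are independent, with $p_j\sim\Bet(N+\frac12,N+\frac12)$ for odd $j$ and $p_j\sim\Bet(N,N+1)$ for even $j$. For every integer $r$ with $2\le r\le\min(1,\kappa)\lfloor n/(7k)\rfloor$,
\[
\TV(P^k_{\Lambda^\circ},Q^k)\le n\beta\,2^{-r}.
\]
In particular, there is $c_\beta>0$ such that this distance tends to zero for $k\le c_\beta n/\log n$.
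\end{theorem}

This range is optimal up to the logarithm. Indeed, for $k\ge n$ the law $P^k_{\Lambda^\circ}$ is carried by a proper affine subspace, so the distance is one.

A natural alternative to $\Lambda^\circ$ is to sample the eigenvalues once and keep them. On the scale $n^{2/3}$ this fails completely.

\begin{corollary}\label{cor:typical}
For MANOVA beta ensembles with fixed parameters, let $\liminf k/n^{2/3}>0$ and let $\Lambda$ be sampled from the ensemble. Then $\TV(P^k,P^k_\Lambda)\to1$ in probability.
\end{corollary}

Our argument uses the observation of Nakano, Trinh and Trinh \cite{NTT} that the spectral measures become Dirichlet processes in the high temperature limit. Although $\beta$ is fixed here, such a process serves as a bridge between $P^k$ and $P^k_\Lambda$. The new step is a comparison, in total variation and in growing dimension, of the moments of two Dirichlet processes with different base measures.

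For $\beta=1$ and a fixed number of lags, the beta laws in Theorem~\ref{thm:cheb} are the classical approximations of Leipnik \cite{Le} and Daniels \cite{Da} for circular serial and partial correlations. Garza-Vargas and Kulkarni \cite{GK} proved concentration of the Lanczos output for a fixed matrix and logarithmically many steps. Perturbation theory for a growing number of steps is developed in \cite{DT,CT}. We know of no earlier total variation comparison between a beta ensemble and a deterministic spectrum.

Section~\ref{sec:general} sets up the bridge and the comparison. Section~\ref{sec:soft} treats Gaussian and Wishart ensembles. Section~\ref{sec:manova} treats MANOVA ensembles and the Chebyshev nodes, and Section~\ref{sec:lower} shows that no other spectrum does better. Constants $c,C>0$ depend only on $\beta,\gamma,a,b$, and in asymptotic arguments $n$ is assumed to be large.

\section{Spectral measures and Dirichlet processes}\label{sec:general}

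We first recall the models of \cite{DE,KN}, with the parameters used in \cite{Tr}. Gamma variables have scale one, and in each model the variables listed are independent.
\begin{itemize}
\item[(G)] $a_i\sim\Normal(0,1/N)$ and $Nb_i^2\sim\Gam(N-\kappa i)$.
\item[(W)] With $M=m\kappa$, the matrix is $(\mathbf B\mathbf B^t-M-N)/\sqrt{MN}$. Here $\mathbf B$ is lower bidiagonal with positive entries, $\mathbf B_{ii}^2\sim\Gam(M-\kappa(i-1))$ and $\mathbf B_{i+1,i}^2\sim\Gam(N-\kappa i)$. The affine normalization does not affect $\Delta_n(k)$.
\item[(M)] The eigenvalue density on $[0,1]^n$ is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^a(1-\lambda_i)^b$. The canonical moments of $\mu_n$ are
\[
p_j\sim\begin{cases}
\Bet\big(N-\kappa\frac{j+1}2+a+1,\ N-\kappa\frac{j+1}2+b+1\big),&j\text{ odd},\\[2pt]
\Bet\big(N-\kappa\frac j2,\ N-\kappa\frac{j+2}2+a+b+2\big),&j\text{ even}.
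\end{cases}
\]
\end{itemize}
In each case the first $k$ moments are functions of the first $k$ variables, in their natural order. Let $Q^k$ be the law of these moments when $\kappa$ is replaced by $0$ in the above distributions, with $N$ and $M$ unchanged. In case (M) we also set $a=b=-1/2$, so that $Q^k$ is the law in Theorem~\ref{thm:cheb}.

For a finite measure $\sigma$ on $\R$, let $\Gamma_\sigma$ be the gamma random measure: it has independent masses on disjoint sets, and $\Gamma_\sigma(A)\sim\Gam(\sigma(A))$. The \emph{Dirichlet process with base $\sigma$} is $\Gamma_\sigma/\Gamma_\sigma(\R)$. It is independent of $\Gamma_\sigma(\R)$ and has mean $\sigma/\sigma(\R)$ \cite{Fe}. For example, $\mu_\Lambda$ is the Dirichlet process with base $\kappa\sum_i\delta_{\lambda_i}$.

Let the coordinates of $v(x)\in\R^{k+1}$ form a basis of the polynomials of degree at most $k$, and assume $\int|v|\,d\sigma<\infty$. The first $k$ moments of the Dirichlet process are a function of $Z_\sigma=\int v\,d\Gamma_\sigma$, and
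\begin{equation}\label{eq:cf}
\E e^{i\xi\cdot Z_\sigma}=\exp\Big(-\int\log(1-i\xi\cdot v)\,d\sigma\Big).
\end{equation}
If $\sigma$ is a finite sum of measures $\sigma_B$, then
\begin{equation}\label{eq:blocks}
Z_\sigma\overset d=\sum_BG_B\bar v_B .
\end{equation}
Here the $G_B\sim\Gam(\sigma_B(\R))$ are independent of each other and of $(\bar v_B)$. Each $\bar v_B$ is the average of $v$ against a random probability measure on the support of $\sigma_B$.

The next lemma is in substance due to \cite{NTT}. We give the short argument because we need the exact base in case (M).

\begin{lemma}\label{lem:DP}
$Q^k$ is the law of the first $k$ moments of the Dirichlet process with base $N\rho$, where $\rho$ is as follows.
\begin{itemize}
\item[\rm(G)] The spectral measure of the semi-infinite Jacobi matrix with $a_i=0$ and $b_i^2=1+i/N$.
\item[\rm(W)] The spectral measure of the semi-infinite matrix $(\mathbf B\mathbf B^t-M-N)/\sqrt{MN}$ with $\mathbf B_{ii}^2=M+i-1$ and $\mathbf B_{i+1,i}^2=N+i$. Here $M>N$.
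\item[\rm(M)] The arcsine distribution on $[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $N$ and $M$, and take the ensemble of size $n'\to\infty$ with $\kappa'=\beta'/2=N/n'$. In case (W) choose $m'$ so that $\kappa'(m'-n'+1)=M-N$. In case (M) take $a=b=-1/2$. By the explicit models, the law of the first $k$ moments converges to $Q^k$. Given the eigenvalues, the spectral measure is a Dirichlet process with base $NL_{n'}$. By \eqref{eq:cf}, it is enough that $\langle L_{n'},f\rangle\to\langle\rho,f\rangle$ in probability for continuous $f$ of polynomial growth. This is the high temperature law of large numbers of \cite{DuS,NT} in case (G), and of \cite{TT} in case (W).

In case (M), put $g(x,y)=\log(4|x-y|)$. The arcsine law is the equilibrium measure of $[0,1]$. Hence $\iint g\,dL\,dL\le0$ for every probability measure $L$ on $[0,1]$, with equality exactly for $L=\rho$. The unordered eigenvalues have density $\mathcal Z^{-1}\exp(\beta'\sum_{i<j}g(\lambda_i,\lambda_j))$ with respect to $\rho^{\otimes n'}$. Jensen's inequality gives $\mathcal Z\ge1$. Since relative entropy is nonnegative, it follows that $\E g(\lambda_1,\lambda_2)\ge0$. The function $g$ is upper semicontinuous and bounded above, so every distributional limit point $L$ of $L_{n'}$ satisfies $\E\iint g\,dL\,dL\ge0$. Thus $L=\rho$ almost surely.
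\end{proof}

To compare two bases we interpolate their L\'evy measures, a standard device for infinitely divisible laws.

\begin{lemma}\label{lem:interp}
Let $\sigma_0,\sigma_1$ be finite measures that integrate $|v|$, and let $\sigma_u=(1-u)\sigma_0+u\sigma_1$. For $u\in[0,1]$ and $\psi\in C_c^\infty(\R^{k+1})$ with $|\psi|\le1$, set
\[
\Psi(z)=\E\psi(z+Z_{\sigma_u}),\qquad H(x)=\int_0^\infty\big(\Psi(sv(x))-\Psi(0)\big)\frac{e^{-s}}s\,ds .
\]
Then
\[
\TV(Z_{\sigma_0},Z_{\sigma_1})\le\frac12\sup_{\psi,u}\Big|\int H\,d(\sigma_1-\sigma_0)\Big| .
\]
\end{lemma}

\begin{proof}
It suffices to show that $\frac d{du}\E\psi(Z_{\sigma_u})=\int H\,d(\sigma_1-\sigma_0)$. For $\psi(z)=e^{i\xi\cdot z}$ this follows from \eqref{eq:cf} and the formula $-\log(1-iy)=\int_0^\infty(e^{isy}-1)e^{-s}s^{-1}ds$. The general case follows by Fourier inversion, the interchanges being justified by $|e^{isy}-1|\le s|y|$.
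\end{proof}

\section{Gaussian and Wishart beta ensembles}\label{sec:soft}

Let $sc$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are given by $U_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$, and its Jacobi matrix $J_{free}$ has $a_i=0$ and $b_i=1$. Put $\gamma_n=0$ in case (G) and $\gamma_n=n/m$ in case (W).

\begin{lemma}\label{lem:PQ}
For $k\le n$ we have $\TV(P^k,Q^k)\le C(k^3/n)^{1/2}$.
\end{lemma}

\begin{proof}
The shape parameters of corresponding gamma variables are at least $cn$ and differ by at most $\kappa k$. The relative entropy of two gamma laws is a second order Taylor remainder of $\log\Gamma$, so it is $O(k^2/n)$ here. Sum over the first $k$ variables and apply Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:riesz}
There is $c_0>0$ such that, for all real polynomials $p$ of degree at most $c_0n^{1/3}$,
\[
c\langle sc,p^2\rangle\le\langle\rho,p^2\rangle\le C\langle sc,p^2\rangle .
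\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:DP}, the Jacobi matrix of $\rho$ is $J=\bar J+V$, where $\bar J=J_{free}-\sqrt{\gamma_n}\,e_1e_1^t$ and $V$ is tridiagonal with entries $O(i/n)$ in row $i$. The polynomials $q_j=U_j+\sqrt{\gamma_n}\,U_{j-1}$, with $U_{-1}=0$, satisfy $q_j(\bar J)e_1=e_{j+1}$. Put $y_j=q_j(J)e_1$. The three-term recurrence gives
\begin{align*}
y_j-e_{j+1}&=\sum_{0\le i<j}U_{j-1-i}(\bar J)\,Vy_i,\\
U_j(\bar J)&=U_j(J_{free})-\sqrt{\gamma_n}\sum_{0\le i<j}e_{j-i}\,\big(U_i(\bar J)e_1\big)^t .
\end{align*}
The entries of $U_j(J_{free})$ are $0$ or $1$, and $U_i(\bar J)e_1=\sum_{l=0}^i(-\sqrt{\gamma_n})^le_{i+1-l}$. So all entries of $U_j(\bar J)$ have modulus at most $2$.

Let $d=\lfloor c_0n^{1/3}\rfloor$ and $\eta=(d+1)\max_{j\le d}\|y_j-e_{j+1}\|_\infty$. The vector $y_j$ is supported on the first $j+1$ coordinates, so $\|y_j\|_1\le1+\eta$ for $j\le d$. The first identity then gives $\eta\le C(d^3/n)(1+\eta)$, and $\eta\le1/2$ if $c_0$ is small. Thus the matrix with columns $y_0,\dots,y_d$ is within $1/2$ of the identity in operator norm.

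For $p=\sum_{j\le d}\xi_jq_j$, it follows that $\langle\rho,p^2\rangle=|\sum\xi_jy_j|^2$ is comparable to $|\xi|^2$. The same is true of $\langle sc,p^2\rangle$, which lies between $(1-\sqrt{\gamma_n})^2|\xi|^2$ and $(1+\sqrt{\gamma_n})^2|\xi|^2$.
\end{proof}

To localize at the edge we use the polynomial $F_\ell$, of degree $2\ell-2$, defined by
\[
F_\ell(2\cos\theta)=\Big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Big)^4 .
\]
It satisfies $F_\ell\ge1/2$ on $[2-\ell^{-2},\infty)$, and $F_\ell(2\cos\theta)\le C(1+\ell\theta)^{-4}$ for $0\le\theta\le\pi$. By Lemma~\ref{lem:riesz},
\begin{equation}\label{eq:fejer}
\int F_\ell(\pm x)^2\big(1+\ell^4(2\mp x)^2\big)\,d\rho(x)\le C\ell^{-3}\qquad\text{if }2\ell\le c_0n^{1/3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) when $k=o(n^{1/3})$]
Take $v=(U_0,\dots,U_k)$ and $I=[-2\cosh\frac1k,\,2\cosh\frac1k]$.

\emph{Step 1: the tails of $\rho$.} Write $|x|=2\cosh y$ with $y\ge0$ when $|x|\ge2$. Then $|v(x)|^2\le(k+1)^3e^{2ky}$. For $\ell\ge4$,
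\[
F_\ell(|x|)^{1/4}=\frac1\ell\sum_{j=0}^{\ell-1}e^{(\ell-1-2j)y/2}\ge\tfrac14e^{\ell y/8}.
\]
Outside $I$ we have $y\ge1/k$. So \eqref{eq:fejer} with $\ell=\lfloor c_0n^{1/3}/2\rfloor$ gives
\begin{equation}\label{eq:tail}
\int_{I^c}e^{2ky}\,d\rho\le Ce^{-\ell/k}\ell^{-3}=o(1/n).
\end{equation}

\emph{Step 2: polynomials on $I$.} We claim that
\begin{equation}\label{eq:poly}
\sup_I|v|\le Ck^{3/2},\qquad\int_I|\xi\cdot v'|\,dx\le Ck^{3/2}|\xi|,\qquad\int_I|v|\,|v'|\,dx\le Ck^3 .
\end{equation}
On $I$ we have $|U_j|\le Ck$ for $j\le k$, and hence $|U_j'|\le Ck^3$ by Markov's inequality. This gives the first bound. It also takes care of $I\setminus[-2,2]$, which has length $O(k^{-2})$.

On $[-2,2]$ put $x=2\cos\theta$ and $p=\xi\cdot v$. Separating the angles within $1/k$ of $0$ and $\pi$, and using the Cauchy--Schwarz inequality on the rest, we get
\[
\int_0^\pi|p|\,d\theta\le\frac2k\sup_I|p|+C|\xi|\Big(\int_{1/k}^{\pi-1/k}\frac{d\theta}{\sin^2\theta}\Big)^{1/2}\le Ck^{1/2}|\xi| .
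\]
Bernstein's inequality in $L^1$ now gives the second bound. Bernstein's inequality in $L^2$ gives $\int_0^\pi|v||\partial_\theta v|\,d\theta\le k\int_0^\pi|v|^2d\theta=\pi k\sum_{j\le k}(j+1)$, and the third bound follows.

\emph{Step 3: the nodes.} Split $\rho$ at its quantiles as $\rho_1+\dots+\rho_n$, where each $\rho_i$ has mass $1/n$ and the supports are in increasing order. By \eqref{eq:tail}, every support meets $I$, and those of $\rho_2,\dots,\rho_{n-1}$ lie in $I$. Choose $\lambda_i\in I\cap\operatorname{supp}\rho_i$. We apply Lemma~\ref{lem:interp} with $\sigma_0=\kappa\sum_i\delta_{\lambda_i}$ and $\sigma_1=N\rho$.

\emph{Step 4: smoothing.} We show that, uniformly in $u$ and $\psi$,
\begin{equation}\label{eq:smooth}
|\nabla\Psi|\le Cn^{-1/2},\qquad\|\nabla^2\Psi\|\le Cn^{-1}.
\end{equation}
Group the indices $2,\dots,n-1$ into consecutive blocks, with sizes between $\lceil6/\kappa\rceil$ and twice that number. Apply \eqref{eq:blocks} to the base $\sigma_u/2$, split according to these blocks and the two remaining indices. Each block has mass at least $3$.

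For $p=\xi\cdot v$, the oscillations of $p$ over the intervals spanned by the blocks add up to at most $\int_I|p'|$. Together with Lemma~\ref{lem:riesz}, \eqref{eq:tail} and \eqref{eq:poly}, this gives
\[
c|\xi|^2\le\langle\rho,p^2\rangle\le\frac Cn\sum_B(\xi\cdot\bar v_B)^2+\frac{Ck^3}n|\xi|^2 ,
\]
where the sum is over the blocks. The last term can be absorbed. Hence, whatever the values of the $\bar v_B$, every unit vector $e$ can be written as $\sum_Bc_B\bar v_B$ with $\sum_Bc_B^2\le C/n$.

Let $\mathcal Sf(z)=\E f(z+Z_{\sigma_u/2})$, for smooth bounded $f$ with bounded derivatives. Condition on everything except the block variables $G_B$, and integrate by parts in them. The logarithmic derivative of the $\Gam(s)$ density has mean zero and variance $1/(s-2)\le1$ when $s\ge3$. Therefore $\|\partial_e\mathcal Sf\|_\infty\le Cn^{-1/2}\|f\|_\infty$. Since $\Psi=\mathcal S\mathcal S\psi$ and $\mathcal S$ commutes with derivatives, \eqref{eq:smooth} follows.

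\emph{Step 5: conclusion.} We have $H'(x)=\int_0^\infty\nabla\Psi(sv(x))\cdot v'(x)\,e^{-s}ds$. By \eqref{eq:smooth},
\[
|H|\le Cn^{-1/2}|v|,\qquad|H'|\le|\nabla\Psi(0)\cdot v'|+Cn^{-1}|v|\,|v'| .
\]
Now $\int H\,d(\sigma_1-\sigma_0)=N\sum_i\int(H(x)-H(\lambda_i))\,d\rho_i(x)$. The part with $x\notin I$ is $o((k^3/n)^{1/2})$ by \eqref{eq:tail}. The part with $x\in I$ has modulus at most
\[
\kappa\int_I|H'|\,dx\le C\big((k^3/n)^{1/2}+k^3/n\big)
\]
by \eqref{eq:poly}. Thus $\TV(P^k_\Lambda,Q^k)\to0$, and Lemma~\ref{lem:PQ} finishes the proof.
\end{proof}

For the converse we show that the moments locate the largest eigenvalue more precisely than the scale of its fluctuations. This is the classical Chebyshev polynomial argument for the Lanczos method, with an additional factor $F_\ell$ that avoids a logarithmic loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) when $k/n^{1/3}\to\infty$]
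Put $R=k/n^{1/3}$. By monotonicity we may assume $R\le\log n$. Set $\ell=\lfloor n^{1/3}/R\rfloor$ and $\eta=n^{-2/3}/R$. Let $\Lambda=\Lambda_n$ be arbitrary, with largest point $y$. Let $\mathcal E$ be the event that all real polynomials $q$ of degree at most $(k-1)/2$ satisfy
\[
\langle\mu,(y-x)q^2\rangle\ge0\qquad\text{and}\qquad\langle\mu,q^2\rangle\ge\frac{q(y)^2}{Rn}.
\]
This is a closed condition on the first $k$ moments. Since $nw_1$ converges in law to a positive variable, $P^k_\Lambda(\mathcal E)\to1$. We show that $P^k(\mathcal E)\to0$.

Let $\lambda_*$ be the largest eigenvalue of the ensemble, and $w_*$ its weight. By \cite[Theorems 1.1 and 1.4]{RRV}, $n^{2/3}(2-\lambda_*)$ converges in law to a positive multiple of the lowest Dirichlet eigenvalue of $-\partial_x^2+x+2\beta^{-1/2}\mathsf b'(x)$ on $(0,\infty)$, where $\mathsf b$ is a Brownian motion. This law has no atoms. Indeed, given the process $\mathsf b(x)-\mathsf b(1)\min(x,1)$, the eigenvalue is strictly increasing in the independent Gaussian variable $\mathsf b(1)$, because an eigenfunction cannot vanish on all of $[0,1]$.

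Consequently, for a suitable constant $K\ge3$, the following hold with probability tending to one:
\begin{gather*}
|\lambda_*-2|\le\ell^{-2},\qquad|\lambda_*-y|\ge\eta,\qquad w_*\ge\frac1{Rn},\qquad\operatorname{supp}\mu_n\subset[-K,\lambda_*],\\
\big\langle\mu_n,F_\ell^2\,(1+\ell^4(2-x)^2)\big\rangle\le R\ell^{-3}.
\end{gather*}
The last bound holds with high probability under $Q^{4\ell}$, by \eqref{eq:fejer} and Markov's inequality. Lemma~\ref{lem:PQ} transfers it to $P^{4\ell}$.

For $E\in[1,3]$, let $g_E$ be the Chebyshev polynomial of the first kind of degree $\lfloor k/4\rfloor$ for the interval $[-K,E]$. It has modulus at most $1$ on that interval and is at least $\frac12e^{c\sqrt R}$ on $[E+\eta,\infty)$. The degree of $q=F_\ell g_E$ is at most $(k-1)/2$.

If $y\ge\lambda_*+\eta$, take $E=\lambda_*$. Then
\[
\langle\mu_n,q^2\rangle\le CR^4/n,\qquad q(y)^2\ge ce^{c\sqrt R},
\]
so the second condition in $\mathcal E$ fails. If $y\le\lambda_*-\eta$, take $E=\lambda_*-\eta$. Since $E-x\le2\ell^{-2}(1+\ell^4(2-x)^2)$,
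\[
\langle\mu_n,(y-x)q^2\rangle\le\langle\mu_n,(E-x)q^2\rangle\le2R\ell^{-5}-\eta w_*q(\lambda_*)^2
\le n^{-5/3}\big(CR^6-cR^{-2}e^{c\sqrt R}\big)<0,
\]
so the first condition fails. Hence $P^k(\mathcal E)\to0$.
\end{proof}

\section{MANOVA beta ensembles}\label{sec:manova}

From now on $x=\cos^2(\theta/2)$, and measures on $[0,1]$ are identified with measures on $[0,\pi]$. The arcsine law becomes uniform, and $\Lambda^\circ$ becomes the set of points $\theta_i=(2i-1)\pi/(2n)$. Take $v(\theta)=(1,\cos\theta,\dots,\cos k\theta)$, and define a norm on $\R^{k+1}$ by
\[
\|y\|_*=\sup\big\{|\xi\cdot y|:\ \sup_\theta|\xi\cdot v(\theta)|\le1\big\}.
\]
Bernstein's inequality says that $\|v^{(j)}(\theta)\|_*\le k^j$. Divide $[0,\pi]$ into $7k$ intervals of equal length, which we call blocks.

\begin{lemma}\label{lem:high}
Suppose that $\sigma(B)\ge r$ for every block $B$. Let $\psi\in C_c^\infty$ with $|\psi|\le1$, and let $\Psi(z)=\E\psi(z+Z_\sigma)$. Then
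\[
|\partial_{y_1}\cdots\partial_{y_j}\Psi|\le4^j\|y_1\|_*\cdots\|y_j\|_*\qquad\text{for }j\le r .
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:blocks} and condition on $(\bar v_B)$. The oscillation of $p=\xi\cdot v$ on a block is at most $\frac\pi7\sup|p|$, so $\sup|p|\le2\max_B|\xi\cdot\bar v_B|$. By duality, every $y$ can be written as $\sum_Bc_B\bar v_B$ with $\sum_B|c_B|\le2\|y\|_*$.

A derivative in the direction $\bar v_B$ is a derivative in the variable $G_B$. For $G_s\sim\Gam(s)$ with $s\ge1$, and with $G_0=0$, integration by parts gives
\[
\E f'(G_s)=\E f(G_s)-\E f(G_{s-1}).
\]
Iterating, any partial derivative of order $j\le r$ of $\psi(z+\sum_BG_B\bar v_B)$ in the variables $G_B$ has conditional expectation at most $2^j$ in modulus. Expanding each $y_i$ in the $\bar v_B$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheb}]
Apply Lemma~\ref{lem:interp} with $\sigma_0=\kappa\sum_i\delta_{\theta_i}$ and $\sigma_1=N\,d\theta/\pi$. Both measures give mass at least $\kappa\lfloor n/(7k)\rfloor\ge r$ to every block, so Lemma~\ref{lem:high} applies to each $\sigma_u$.

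The function $H(\theta)$ is smooth, even and $2\pi$-periodic. Let $S(r,j)$ denote the Stirling numbers of the second kind. Fa\`a di Bruno's formula gives
\[
|H^{(r)}|\le k^r\sum_{j=1}^rS(r,j)\int_0^\infty(4s)^j\frac{e^{-s}}s\,ds=k^r\sum_{j=1}^rS(r,j)\,4^j(j-1)! .
\]
The last sum is $r!$ times the coefficient of $z^r$ in $-\log(5-4e^z)$. This series has nonnegative coefficients, and its value at $z=1/7$ is less than $1$. Hence $|H^{(r)}|\le r!\,(7k)^r\le n^r$.

The midpoint rule on $[0,\pi]$ integrates $\cos j\theta$ exactly unless $j$ is a nonzero multiple of $2n$. In terms of Fourier coefficients, therefore,
\[
\Big|\int H\,d(\sigma_1-\sigma_0)\Big|\le N\sum_{l\ne0}|\widehat H(2nl)|\le N\sum_{l\ne0}|2l|^{-r}\le4N\,2^{-r}.
\]
Lemmas~\ref{lem:DP} and \ref{lem:interp} now give the theorem.
\end{proof}

It remains to compare two product measures. Put
\[
\alpha_j=2p_j-1,\qquad Y_j=\sqrt{2N}\,\alpha_j,\qquad d_j=\frac j{2n},\qquad D=\operatorname{diag}(d_1,\dots,d_k).
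\]
When $k/n^{2/3}\to t<\infty$, we have $\|D\|\to0$ and $\frac12\sum_jd_j^2\to\tau^2:=t^3/24$. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:LAN}
Let $k/n^{2/3}\to t<\infty$. The laws of $Y$ under $P^k_{\Lambda^\circ}$ and under $P^k$ are within $o(1)$ in total variation of $\Normal(0,I)$ and $\Normal(0,(I-D)^{-1})$, respectively. The two sequences are mutually contiguous, and
\[
\TV(P^k,P^k_{\Lambda^\circ})\to2\Phi(\tau/2)-1=\erf\sqrt{t^3/192}.
\]
\end{lemma}

\begin{proof}
Under $P^k$, both beta parameters of $p_j$ are $N(1-d_j)+O(1)$. If $f_j$ is the density of $Y_j$ and $y=\sqrt{2N}\alpha$, then
\[
(\log f_j)'(y)+(1-d_j)y=\frac{O(1)-2N(1-d_j)\alpha^3}{\sqrt{2N}\,(1-\alpha^2)} .
\]
Its second moment under $f_j$ is $O(1/n)$. By the Gaussian logarithmic Sobolev inequality, the relative entropy of $f_j$ with respect to $\Normal(0,(1-d_j)^{-1})$ is $O(1/n)$. Summing over $j\le k=o(n)$ and using Pinsker's inequality proves the claim for $P^k$. The same computation with $d_j$ replaced by $0$ applies to $Q^k$, and Theorem~\ref{thm:cheb} transfers the result to $P^k_{\Lambda^\circ}$.

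The log-likelihood ratio of the two Gaussian laws is
\[
\mathcal L=\frac12\sum_j\big(d_jY_j^2+\log(1-d_j)\big)=\frac12(Y^tDY-\tr D)-\frac{\tau^2}2+o(1).
\]
Under $\Normal(0,I)$ it converges in law to $\Normal(-\tau^2/2,\tau^2)$. Le Cam's first lemma gives mutual contiguity. The distance between the Gaussian laws is $\E(1-e^{\mathcal L})_+$, which tends to $2\Phi(\tau/2)-1$.
\end{proof}

\section{Extending the lower bound to all spectra}\label{sec:lower}

We stay in case (M), and assume $k/n^{2/3}\to t\in(0,\infty)$ unless stated otherwise. The best test against $\Lambda^\circ$ is based on $Y^tDY$, whose law for a general $\Lambda$ is hard to control. We replace $Y$ by the linear statistics
\[
X_j=\sqrt{2N}\,c_j,\qquad c_j=\langle\mu,\cos j\theta\rangle,\qquad1\le j\le k .
\]
The vectors $X$ and $Y$ are not close to each other. In the quadratic form, however, the two corrections of order one cancel.

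We need two standard facts; see \cite[Chapters 1 and 3]{Si} and \cite[Chapter 9]{DS}. The $\alpha_j$ are the Verblunsky coefficients, indexed from one, of the symmetric extension of $\mu$ to the circle. First, by the Schur algorithm, if
\[
\phi_{k+1}=0,\qquad\phi_j(z)=z\,\frac{\alpha_j+\phi_{j+1}(z)}{1+\alpha_j\phi_{j+1}(z)},
\]
then $|\phi_j|<1$ on the closed unit disc, and $c_1,\dots,c_k$ are the coefficients of $z,\dots,z^k$ in $\phi_1+\phi_1^2+\dots+\phi_1^k$. Second, by Verblunsky's formula,
\begin{equation}\label{eq:verb}
X_j=h_jY_j+V_j,\qquad h_j=\prod_{i<j}(1-\alpha_i^2),
\end{equation}
where $V_j$ depends only on $Y_1,\dots,Y_{j-1}$.

\begin{lemma}\label{lem:cancel}
Under $P^k$, we have $\frac12(X^tDX-\tr D)\dto\Normal(\tau^2,\tau^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:LAN} the statement holds with $Y$ in place of $X$. By contiguity, it suffices to show that $X^tDX-Y^tDY\to0$ in probability when the $Y_j$ are independent standard Gaussian variables. We may replace $Y_j$ by $Y_j1_{\{|Y_j|\le\log n\}}$, since this changes nothing with probability tending to one. The $\alpha_j$ are then independent, centered and bounded by $\omega=\log n/\sqrt{2N}$. Put $\varepsilon=\sqrt k\,\omega=O(n^{-1/6}\log n)$.

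Fix $z$ with $|z|=1$. Iterating the Schur recursion gives
\[
\phi_j=\sum_{i=j}^kz^{i-j+1}\Big(\alpha_i(1-\phi_{i+1}^2)+O(\omega^2|\phi_{i+1}|)\Big).
\]
Since $\phi_{i+1}$ depends only on $\alpha_{i+1},\dots,\alpha_k$, the main terms are martingale differences in reverse order. Burkholder's inequality gives $\|\phi_j\|_{L^q}\le C_q\varepsilon$ for all $q<\infty$. Let $A(z)=\sum_{i\le k}\alpha_iz^i$. Applying the inequality again, now to $\sum_iz^i\alpha_i\phi_{i+1}^2$, gives $\|\phi_1-A\|_{L^q}\le C_q\varepsilon^3$. Moreover
\[
|\phi_1^3+\dots+\phi_1^k|\le2|\phi_1|^3+k1_{\{|\phi_1|>1/2\}},
\]
and the right side has $L^2$ norm $O(\varepsilon^3)$, as one sees by taking $q$ large. So $\phi_1+\dots+\phi_1^k=A+A^2+O(\varepsilon^3)$ in $L^2$, uniformly in $z$. By Parseval's identity,
\[
\E|X-Y-W|^2\le Cn\varepsilon^6\le C\log^6n,\qquad\text{where } W_j=\frac1{\sqrt{2N}}\sum_{i=1}^{j-1}Y_iY_{j-i}.
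\]
As $0\le1-h_j\le\varepsilon^2$, it follows from \eqref{eq:verb} that $\E|V-W|^2\le C\log^6n$. We also have $\E|W|^2\le Ck^2/n\le Cn^{1/3}$ and $\|D\|\le Cn^{-1/3}$.

Now \eqref{eq:verb} gives
\[
X^tDX-Y^tDY=2\sum_jd_jh_jV_jY_j+\sum_jd_jV_j^2-\sum_jd_j(1-h_j^2)Y_j^2 .
\]
The first sum has orthogonal terms, so its second moment is at most $\|D\|^2\E|V|^2\to0$.

In the second sum we may replace $V$ by $W$, at a cost of at most $\|D\||V-W||V+W|=O_P(n^{-1/6}\log^3n)$. Return to the untruncated Gaussian variables, and write $\sqrt{2N}\,W_j=Y^t\Pi_jY$, where $(\Pi_j)_{il}=1_{\{i+l=j\}}$. We have $\tr\Pi_j\in\{0,1\}$ and $\tr\Pi_j\Pi_l=(j-1)1_{\{j=l\}}$, and any product of these matrices has trace at most $k$. Wick's formula therefore gives
\[
\E W_j^2=\frac{j+O(1)}N,\qquad|\Cov(W_j^2,W_l^2)|\le\frac C{n^2}\big(k+k^21_{\{j=l\}}\big).
\]
Hence the second sum is $N^{-1}\sum_jjd_j+o_P(1)$.

For the third sum, Kolmogorov's maximal inequality gives, uniformly in $j\le k$,
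\[
1-h_j^2=\frac1N\sum_{i<j}Y_i^2+O(\varepsilon^4)=\frac jN+O_P(n^{-2/3}\log^4n).
\]
Since $\sum_jd_jY_j^2=O_P(n^{1/3})$ and $N^{-1}\sum_jjd_jY_j^2$ has vanishing variance, the third sum is also $N^{-1}\sum_jjd_j+o_P(1)$. It cancels the second.
\end{proof}

It is convenient to randomize the test. Let $G\sim\Gam(N)$ be independent of $X$, and put
\[
\widetilde X=\frac GN\,X,\qquad S=\frac12\big(\widetilde X^tD\widetilde X-\tr D\big).
\]
Adjoining $G$ affects neither total variation distances nor contiguity. Since $G/N=1+O_P(n^{-1/2})$ and $\tr D=O(n^{1/3})$, Lemma~\ref{lem:cancel} gives
\begin{equation}\label{eq:SP}
S\dto\Normal(\tau^2,\tau^2)\qquad\text{under }P^k .
\end{equation}

\begin{lemma}\label{lem:dichotomy}
Let $\Lambda=\Lambda_n\in[0,1]^n$ be arbitrary. Every subsequence has a further subsequence along which either $\TV(P^k,P^k_\Lambda)\to1$, or $S\dto\Normal(0,\tau^2)$ under $P^k_\Lambda$.
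\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_n$ now be the angles of $\Lambda$, and let $\ell_j=n^{-1}\sum_i\cos j\theta_i$. The variables $Gw_i$ are independent with law $\Gam(\kappa)$. So under $P^k_\Lambda$,
\[
\widetilde X=\mathbf m+\mathsf U\xi,\qquad\mathbf m_j=\sqrt{2N}\,\ell_j,\qquad\mathsf U_{ji}=\sqrt{2/n}\,\cos j\theta_i,
\]
where the $\xi_i=(Gw_i-\kappa)/\sqrt\kappa$ are i.i.d.\ with mean zero and variance one. The covariance matrix $\Sigma=\mathsf U\mathsf U^t$ has entries $\ell_{j-l}+\ell_{j+l}$. For any symmetric matrix $A$,
\begin{equation}\label{eq:qf}
\Var(\widetilde X^tA\widetilde X)\le C\|\Sigma\|^2\|A\|_\HS^2+C\|\Sigma\|\,|A\mathbf m|^2 .
\end{equation}
For $\Lambda^\circ$ we have $\mathbf m=0$ and $\Sigma=I$. Thus $e\cdot\widetilde X$ and $\widetilde X^tA\widetilde X-\tr A$ are tight under $P^k_{\Lambda^\circ}$, for any deterministic sequences with $|e|=\|A\|_\HS=1$. By contiguity they are tight under $P^k$.

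We next bound $\|\Sigma\|$ for general $\Lambda$. Testing against translates of the Fej\'er kernel of degree $k$ shows that each block contains at most a fraction $Ck^{-1}(1+\sum_{j=1}^k|\ell_j|)$ of the angles. For a cosine polynomial $p$ of degree at most $k$,
\[
\sum_B\sup_Bp^2\le\sum_B\Big(\frac2{|B|}\int_Bp^2+2|B|\int_B(p')^2\Big)\le Ck\int_0^\pi p^2 .
\]
These two bounds give
\begin{equation}\label{eq:op}
\|\Sigma\|\le C\Big(1+\sum_{j=1}^k|\ell_j|\Big)\le C(1+|\mathbf m|).
\end{equation}
After passing to a subsequence, one of three cases holds.

\emph{Case 1: $|\mathbf m|\to\infty$.} Take $e=\mathbf m/|\mathbf m|$. By \eqref{eq:op}, $e\cdot\widetilde X\to\infty$ in probability under $P^k_\Lambda$. This statistic is tight under $P^k$, so the distance tends to one.

\emph{Case 2: $|\mathbf m|$ is bounded and $\|\Sigma-I\|_\HS\to\infty$.} Take $A=(\Sigma-I)/\|\Sigma-I\|_\HS$. Under $P^k_\Lambda$, the statistic $\widetilde X^tA\widetilde X-\tr A$ has mean $\|\Sigma-I\|_\HS+O(1)$. Its variance is bounded, by \eqref{eq:qf} and \eqref{eq:op}. Again the distance tends to one.

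\emph{Case 3: $|\mathbf m|$ and $\|\Sigma-I\|_\HS$ are bounded.} Since $\|D\|\to0$, the terms of $S$ that contain $\mathbf m$ tend to zero in probability. With $K=\mathsf U^tD\mathsf U$, this leaves
\[
2S=(\xi^tK\xi-\tr K)+\sum_{j=1}^kd_j\ell_{2j}+o_P(1).
\]
The matrix $(\ell_{j-l})-I$ has squared Hilbert--Schmidt norm at most $k|\mathbf m|^2/N\to0$. So the Hankel matrix $(\ell_{j+l})$ is bounded in that norm. The entry $\ell_{2j}$ occurs in it $2\min(j,k+1-j)-1$ times. The Cauchy--Schwarz inequality gives $\sum_{j=1}^k|\ell_{2j}|=O(\sqrt{\log k})$, and hence $\sum_jd_j\ell_{2j}\to0$.

Finally, because $\|D(\Sigma-I)\|_\HS\to0$ and $0\le K_{ii}\le k^2/n^2$,
\[
\|K\|\le\|\Sigma\|\|D\|\to0,\qquad\|K\|_\HS^2=\tr\big((D\Sigma)^2\big)\to2\tau^2,\qquad\sum_iK_{ii}^2\le\frac{k^4}{n^3}\to0 .
\]
The diagonal of $K$ can therefore be dropped. We now use de Jong's theorem \cite{dJ}: for i.i.d.\ standardized variables $\xi_i$ with finite fourth moment, and symmetric matrices $K$ with zero diagonal and $\|K\|/\|K\|_\HS\to0$, one has $\xi^tK\xi/\|K\|_\HS\dto\Normal(0,2)$. It gives $S\dto\Normal(0,\tau^2)$.
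\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $t<\infty$ the upper bound is Lemma~\ref{lem:LAN}, which also settles $t=0$. Let $0<t<\infty$, and let $\Lambda_n$ be any sequence. In the second alternative of Lemma~\ref{lem:dichotomy}, \eqref{eq:SP} shows that the probabilities of $\{S>\tau^2/2\}$ under the two laws differ by $2\Phi(\tau/2)-1+o(1)$. In the first alternative the distance tends to one. Hence $\liminf\Delta_n(k)\ge2\Phi(\tau/2)-1$. The case $t=\infty$ follows by monotonicity in $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
By monotonicity we may take $k=\lfloor tn^{2/3}\rfloor$ with $t>0$. Suppose that for some $\varepsilon>0$, along a subsequence, the set of $\Lambda$ with $\TV(P^k,P^k_\Lambda)\le1-\varepsilon$ has probability at least $\varepsilon$. Lemma~\ref{lem:dichotomy} applies to every sequence chosen from these sets, so $P^k_\Lambda(S\le\tau x)\to\Phi(x)$ uniformly on them. Since $P^k=\E P^k_\Lambda$, \eqref{eq:SP} gives $\Phi(x-\tau)\ge\varepsilon\Phi(x)$ for all $x$. This is false as $x\to-\infty$.
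\end{proof}

\begin{remark}
Theorem~\ref{thm:main}(i) does not describe $\Delta_n(k)$ when $k$ is of order exactly $n^{1/3}$. We have also not treated MANOVA ensembles whose parameters grow with $n$.
\end{remark}

\end{document}
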